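# The mixing exponent of the Glauber dynamics for colourings of bounded degree trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Glauber dynamics on $k$-colourings of $n$-vertex trees of maximum degree at most $\Delta=d+1$. For all $k,\Delta\ge3$, we determine the exponent of $n$ in the worst-case mixing time up to an additive $O(1/\log\Delta)$, uniformly in $k$. To this accuracy, the exponent is $\max\{1,\,d\log_d\frac{k-1}{k-2}\}$ when $k\ge4$, and one more than this expression when $k=3$. For fixed $k\ge4$ and $\Delta\ge3$, we also give a necessary and sufficient condition for $O(n\log n)$ mixing on every such tree. The upper bound on the exponent comes from a weighted recursion that proves a log-Sobolev inequality one vertex at a time.

## 1 Introduction

The Glauber dynamics samples a proper $k$-colouring of a graph by repeatedly recolouring a random vertex. On graphs of maximum degree $\Delta$ it mixes in polynomial time when $k>11\Delta/6$ [21], and a recent preprint [22] reaches $k\ge\Delta+2$. On trees the chain is ergodic for every $k\ge3$. Trees therefore let us measure how it slows down when most vertices have no colour to move to. Throughout, time is counted in single-vertex updates, logarithms are natural, and

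$$d=\Delta-1,\qquad s=\frac1{k-2},\qquad q=1+s=\frac{k-1}{k-2}.$$

Berger, Kenyon, Mossel and Peres [2] proved polynomial mixing on complete trees of fixed degree. Lucier, Molloy and Peres [14] proved the bound $n^{O(1+\Delta/(k\log\Delta))}$ for every tree. Complete trees match this up to a constant factor in the exponent [9, 13].

Finer results are known for complete trees. Tetali, Vera, Vigoda and Yang [19] found the exponent to within $O(\log\log d/\log d)$ when $k$ is a constant multiple of $d/\log d$. For smaller $k$, their bounds leave a gap of about $1-\log k/\log d$. Sly and Zhang [17] proved $O(n\log n)$ mixing on complete trees, assuming non-reconstruction, $d<(k-1)^2$ and a connectivity condition.

Our main result gives the worst-case exponent over *all* trees, for every number of colours. Define

$$\alpha=\alpha(k,\Delta)=\begin{cases}\max\left\{1,\ \dfrac{d\log q}{\log d}\right\}&\text{if }k\ge4,\\[2ex] 1+\dfrac{d\log 2}{\log d}&\text{if }k=3.\end{cases}$$

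**Theorem 1.1.** *There is an absolute constant $C$ such that the following hold for all $k\ge3$ and $\Delta\ge3$.*

*(a) On every tree with $n\ge2$ vertices and maximum degree at most $\Delta$,*
$$t_{\rm mix}\le C\Delta\log k\cdot n^{\alpha+C/\log\Delta}\log(nk).$$

*(b) For infinitely many $n$, some such tree has $t_{\rm mix}\ge n^{\alpha-C/\log\Delta}$.*

The unspecified constant factor in the exponent of [14] is thus replaced by an additive error that vanishes as $\Delta\to\infty$. Part (a) allows $k$ and $\Delta$ to grow with $n$. For $k\ge4$, the trees in (b) are complete, so the estimate also sharpens [19]. For $k=3$ and large $\Delta$, the complete tree is not the slowest: two complete trees joined by a long path have an exponent larger by $1-O(1/\log\Delta)$ (see Remark 4.3).

Our second result says exactly when every tree mixes in time $O(n\log n)$, which is the best possible order [11]. Colour the complete $d$-ary tree of height $\ell$ uniformly. Let $X_\ell(a)$ be $k$ times the conditional probability that the root has colour $a$, given the colours of the leaves. Put $\chi_\ell=\mathbb E(X_\ell(1)-1)^2$. *Non-reconstruction* means that $\chi_\ell\to0$. We also need the polynomial

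$$\Gamma(y)=\sum_{j=0}^{k-2}(-1)^j\binom{k-2}{j}\Big(1-\frac{jy}{k-1}\Big)^d,$$

which governs the probability that a vertex is immobilized by its descendants.

**Theorem 1.2.** *Fix $k\ge4$ and $\Delta\ge3$, and consider the conditions*

*(i) $\chi_\ell\to0$; (ii) $d<(k-1)^2$; (iii) $\Gamma(y)<y$ for all $y\in(0,1]$.*

*If all three hold, then $t_{\rm mix}=O_{k,\Delta}(n\log n)$ on every tree of maximum degree at most $\Delta$. If any of them fails, then an infinite family of such trees has $t_{\rm mix}=\Omega_{k,\Delta}\big(n(\log n/\log\log n)^2\big)$.*

**Corollary 1.3.** *Let $\beta<1-\log2$ and let $k$ be sufficiently large in terms of $\beta$. If $d\le k(\log k+\log\log k+\beta)$, then $t_{\rm mix}=O_{k,\Delta}(n\log n)$ on every tree of maximum degree at most $\Delta$.*

So $(1+o(1))\Delta/\log\Delta$ colours give optimal mixing on every tree. By a result in the preprint [18], condition (i) implies the other two when $k$ is large (see Appendix A.5).

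Here is the intuition behind $\alpha$. A given colour is missing from the $d$ children of a vertex with probability $q^{-d}$, and any of the $d$ children can be the one whose move creates this opening. Each level should therefore be slower than the level below by a factor of about $\max\{1,q^d/d\}$. To prove a matching upper bound, we can afford to lose a constant only when the size of the subtree drops by a factor $d$. Splitting the tree at a central vertex, as in [14], may lose a constant at every halving.

We instead decompose entropy along subtrees, following Martinelli, Sinclair and Weitz [15], and bound the term at each vertex by the terms at its children. The largest children are handled by a coupling whose total coefficient is at most one. The others are handled together by an orthogonal expansion, which captures the factor $1/d$ above. Ordering the children by subtree size is an idea from [14]. Inductive tensorization on arbitrary trees was used for independent sets in [8], and orthogonal expansions on stars also appear in [3]. The upper bound in Theorem 1.2 adapts the method of [15, 17] to irregular trees. Its converse uses an argument of Gosset and Huang [10].

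Section 2 fixes notation and Section 3 proves two inequalities for stars. Sections 4 and 5 prove the two parts of Theorem 1.1. Theorem 1.2 and Corollary 1.3 are proved in Appendix A.

**Remark 1.4.** The bounds in [19] are written with $d/k$ in place of $d\log q$. These differ by $\Theta(d/k^2)$, and our lower bound shows that the distinction is necessary when $k^2=o(d/\log d)$.

## 2 Preliminaries

### 2.1 Random Colourings

Let $\mu$ denote both the uniform measure on proper colourings $\sigma$ with colours in $[k]$ and the corresponding expectation. On a rooted tree it is generated from the top down, each child choosing uniformly among the $k-1$ colours its parent does not have. For $F\ge0$, let $\operatorname{Ent}F=\mu[F\log F]-\mu[F]\log\mu[F]$. We write $\mu_S$, $\operatorname{Var}_S$ and $\operatorname{Ent}_S$ for expectation, variance and entropy conditional on the colours outside $S$.

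We use two standard convexity facts. If $X,Y$ are independent, $F(X,Y)\ge0$ and $\bar F(x)=\mathbb E_YF(x,Y)$, then

$$\operatorname{Ent}\bar F\le\mathbb E_Y\operatorname{Ent}_XF,\qquad \Big(\sqrt{\bar F(x)}-\sqrt{\bar F(x')}\Big)^2\le\mathbb E_Y\Big(\sqrt{F(x,Y)}-\sqrt{F(x',Y)}\Big)^2.\tag{1}$$

### 2.2 Glauber Dynamics

A step chooses a vertex $v$ and a colour $b$ uniformly. It gives $v$ the colour $b$ if $b$ is *available*, that is, absent from the neighbours of $v$. Call the resulting colouring $\sigma^{v,b}$, and let $p_v$ be the fraction of colours that are available. Set

$$\mathcal E_v(f)=\frac1{2k}\,\mu\Big[\sum_{b\text{ available}}\big(f(\sigma)-f(\sigma^{v,b})\big)^2\Big]=\mu[p_v\operatorname{Var}_vf],\qquad \mathcal E=\sum_v\mathcal E_v.$$

The heat-bath chain has $1$ in place of $p_v$. This increases $\mathcal E$ by a factor between $1$ and $k$, so our results hold for that chain too.

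### 2.3 Mixing Time

The mixing time $t_{\rm mix}$ is the number of steps needed to come within total variation distance $1/4$ of $\mu$ from the worst start. Let $\tau$ and $L$ be the least constants such that $\operatorname{Var}f\le\tau\mathcal E(f)$ and $\operatorname{Ent}f^2\le L\mathcal E(f)$ for all $f$. For $L$, it suffices to consider $f\ge0$. We use the standard bounds (see Appendix B)

$$(n\tau-1)\log2\le t_{\rm mix}\le\lceil nL\log(8n\log k)\rceil.\tag{2}$$

### 2.4 Planted Trees

Root a tree $T$ at a leaf $r$, so that each vertex has at most $d$ children. *Plant* the tree by giving $r$ a new parent $o$, which is coloured but never updated. Let $T_v$ be the subtree rooted at $v\in T$, and let $n_v=|T_v|$. On the planted tree, define

$$H_v(F)=\mu\big[\operatorname{Ent}_{T_v}(\mu_{T_v\setminus v}F)\big].$$

The following claims are proved in Appendix B.

**Claim 2.1.** *For all $v\in T$ and $F\ge0$, we have $\mu[\operatorname{Ent}_{T_v}F]\le\sum_{u\in T_v}H_u(F)$.*

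**Claim 2.2.** *If $\sum_{v\in T}H_v(f^2)\le L'\sum_{v\in T}\mathcal E_v(f)$ for all $f\ge0$ on the planted tree, then $L\le2L'$ for the original tree.*

## 3 Two Inequalities for Stars

Let $A\subset[k]$ with $1\le|A|\le k-1$. Choose the colour $a$ of the centre of a star uniformly from $A$. Given $a$, choose the leaf colours $x=(x_1,\dots,x_m)$ independently and uniformly from $[k]\setminus\{a\}$. For a function $\phi(a,x)\ge0$, put $G(a)=\sqrt{\mathbb E[\phi^2\mid a]}$. We will bound $\operatorname{Var}G$ in terms of

$$V_i=\mathbb E\operatorname{Var}\big(\phi\mid a,(x_j)_{j\ne i}\big)\quad(1\le i\le m),\qquad V_0=\frac1{2k}\,\mathbb E\sum_{b\in A\setminus\{x_1,\dots,x_m\}}\big(\phi(a,x)-\phi(b,x)\big)^2.$$

The first inequality treats a single leaf.

**Proposition 3.1.** *Let $m=1$ and $\kappa=\frac{k+1}{k-1}$. Then*
$$\sqrt{\operatorname{Var}G}\le\sqrt{2V_1/|A|}+\sqrt{\kappa\,\mathbb E\operatorname{Var}(\phi\mid x_1)}.$$

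*Proof.* We may assume $|A|\ge2$. Fix distinct $a,b\in A$ and a colour $y\notin\{a,b\}$. For $x\notin\{a,b\}$, write $\partial_x=\phi(a,x)-\phi(b,x)$.

Compare the vectors $\phi(a,\cdot)$ and $\phi(b,\cdot)$ through the bijection $[k]\setminus\{a\}\to[k]\setminus\{b\}$ that sends $b$ to $y$, sends $y$ to $a$, and fixes the other colours. The two exceptional coordinates of their difference are

$$\phi(a,b)-\phi(b,y)=[\phi(a,b)-\phi(a,y)]+\partial_y,\qquad \phi(a,y)-\phi(b,a)=[\phi(b,y)-\phi(b,a)]+\partial_y.$$

The triangle inequality gives $|G(a)-G(b)|\le\sqrt X+\sqrt Y$, where

$$X=\frac{(\phi(a,b)-\phi(a,y))^2+(\phi(b,a)-\phi(b,y))^2}{k-1},\qquad Y=\frac{\partial_y^2+\sum_{x\notin\{a,b\}}\partial_x^2}{k-1}.$$

Now choose $y$ at random. Give probability $1/W$ to each colour in $A\setminus\{a,b\}$ and $2/W$ to each colour outside $A$, where $W=2k-2-|A|\ge k-1$.

For fixed $a$, every unordered pair of colours other than $a$ has weight at most $2/W$ in $\sum_{b\in A\setminus a}\mathbb E_y(\phi(a,b)-\phi(a,y))^2$. This sum is therefore at most $\frac2W(k-1)^2\operatorname{Var}(\phi\mid a)$. Hence

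$$\frac1{2|A|^2}\sum_{a\ne b}\mathbb E_yX\le\frac{2(k-1)}{W|A|}V_1\le\frac{2V_1}{|A|}.$$

Since $1+2/W\le\kappa$, we also have

$$\frac1{2|A|^2}\sum_{a\ne b}\mathbb E_yY\le\kappa\sum_{x\in[k]}\frac{\sum_{a,b\in A\setminus x}\partial_x^2}{2|A|(k-1)|A\setminus x|}=\kappa\,\mathbb E\operatorname{Var}(\phi\mid x_1).$$

As $\operatorname{Var}G=\frac1{2|A|^2}\sum_{a\ne b}(G(a)-G(b))^2$, Minkowski's inequality finishes the proof. ∎

The second inequality treats many leaves at once. For positive weights $w_1,\dots,w_m$, write $w(S)=\sum_{i\in S}w_i$ and

$$\Psi(w_1,\dots,w_m)=\frac2{\min_iw_i}+16\sum_{\emptyset\ne S\subseteq[m]}\frac{s^{|S|+1}}{w(S)}.$$

For the empty list of weights, set $\Psi=0$.

**Proposition 3.2.** *If $|A|\ge k/2$ or $|A|=1$, then*
$$\sqrt{\operatorname{Var}G}\le\sqrt{2q^mV_0}+\Big(\Psi(w_1,\dots,w_m)\sum_{i=1}^mw_iV_i\Big)^{1/2}.$$

*Proof.* The case $|A|=1$ is trivial. Given $a$, the $x_i$ are independent, so we have the orthogonal (Hoeffding) expansion $\phi=\sum_{S\subseteq[m]}\phi_S$. Here $\phi_S$ depends only on $a$ and $(x_i)_{i\in S}$, and has mean zero in each such $x_i$. Put $g=\phi_\emptyset=\mathbb E[\phi\mid a]$ and

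$$J=\sum_{i=1}^mw_iV_i=\sum_Sw(S)\,\mathbb E\phi_S^2.$$

Since $0\le g\le G$,

$$\mathbb E(G-g)^2\le\mathbb E(G^2-g^2)=\sum_{S\ne\emptyset}\mathbb E\phi_S^2\le J/\min_iw_i.\tag{3}$$

(If $m=0$, then $G=g$.) It remains to bound $\operatorname{Var}g$.

For $b\ne a$, put $\psi_b(y)=q\mathbf 1\{y\ne b\}-1$. For $y$ uniform on $[k]\setminus\{a\}$, these functions have mean $0$, variance $s$ and pairwise covariance $-s^2$. With $\psi_{b,S}=\prod_{i\in S}\psi_b(x_i)$, expanding the product $\prod_i(1+\psi_b(x_i))$ gives

$$1=q^m\mathbf 1\{b\notin x\}-\sum_{S\ne\emptyset}\psi_{b,S}.$$

Insert this into each term of $\operatorname{Var}g=\frac1{|A|}\mathbb E\sum_{b\in A\setminus a}\phi(a,x)(g(a)-g(b))$. We obtain

$$\operatorname{Var}g=\frac{q^m}{2|A|}\mathbb E\sum_{b\in A\setminus a}\mathbf 1\{b\notin x\}\big(\phi(a,x)-\phi(b,x)\big)\big(g(a)-g(b)\big)-\sum_{S\ne\emptyset}\mathbb E[\phi_S\eta_S],\tag{4}$$

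where $\eta_S=\frac1{|A|}\sum_{b\in A\setminus a}(g(a)-g(b))\psi_{b,S}$. In the first term we symmetrized in $a$ and $b$, using that all proper colourings $(a,x)$ are equally likely.

Since $\Pr(b\notin x\mid a)=q^{-m}$ and $k/|A|\le2$, Cauchy–Schwarz bounds the first term of (4) by $\sqrt{2q^mV_0\operatorname{Var}g}$.

Let $|S|=j\ge1$. Given $a$, the Gram matrix of the functions $\psi_{b,S}$, $b\in A\setminus a$, has absolute row sums at most $s^j+(k-3)s^{2j}\le2s^j$. Therefore

$$\mathbb E\eta_S^2\le\frac{2s^j}{|A|^2}\,\mathbb E\sum_{b\in A}(g(a)-g(b))^2=\frac{4s^j}{|A|}\operatorname{Var}g\le8s^{j+1}\operatorname{Var}g.$$

Apply Cauchy–Schwarz with weights $w(S)$ to the last sum in (4). This yields

$$\sqrt{\operatorname{Var}g}\le\sqrt{2q^mV_0}+\Big(8J\sum_{S\ne\emptyset}\frac{s^{|S|+1}}{w(S)}\Big)^{1/2}.$$

Combine this with (3), using $\sqrt u+\sqrt{u'}\le\sqrt{2u+2u'}$. ∎

## 4 An Upper Bound for Every Tree

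In this section we prove Theorem 1.1(a). We work on the planted tree, fix $f\ge0$, and write $\mathcal E_v$ for $\mathcal E_v(f)$. Define

$$D_v=\mu\Big[\operatorname{Var}_{T_v}\sqrt{\mu_{T_v\setminus v}f^2}\Big].$$

Given the colours outside $T_v$, the function under the square root depends only on $\sigma(v)$, which is uniform on $k-1$ colours. For the uniform measure on $N$ points, $\operatorname{Ent}g^2\le\frac{N\log(N-1)}{N-2}\operatorname{Var}g$, where the constant is $2$ when $N=2$ [5, Theorem A.1]. Hence

$$H_v(f^2)\le2\log k\cdot D_v.\tag{5}$$

Let $t=\max\{1,\lfloor k/10\rfloor\}$, and let $\rho_i=2\kappa^{i-1}/(k-i)$ for $1\le i\le t$. If $t=1$, then $\kappa^t\le2$ and $\rho_1=2/(k-1)$. If $t\ge2$, then $\kappa^t\le e^{2t/(k-1)}\le2$ and $\sum_i\rho_i\le4t/(k-t)\le4/9$. Thus $\sum_i\rho_i\le2/3$ for $k\ge4$, and $\sum_i\rho_i=1$ for $k=3$.

The main step is the following recursion.

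**Lemma 4.1.** *Let $v$ have children $u_1,\dots,u_m$, where $m\ge0$. For all $M,w_1,\dots,w_m>0$,*

$$D_v\le\Big(\sum_{i\le\min(t,m)}\frac{\rho_i}{w_i}+\frac{4q^m}M+2\Psi(w_{t+1},\dots,w_m)\Big)\Big(M\mathcal E_v+\sum_{i=1}^mw_iD_{u_i}\Big).$$

We will take the weights to be powers of the subtree sizes. For a large absolute constant $K$, define $\theta>0$ by

$$d^\theta=K\max\{1,q^d/d\}.$$

**Lemma 4.2.** *The constant $K$ can be chosen so that the following holds for all $k\ge3$ and $d\ge2$. If $t<m\le d$ and $z_1\ge\dots\ge z_m>0$ have sum at most $1$, then*
$$\Psi(z_{t+1}^{-\theta},\dots,z_m^{-\theta})\le1/24.$$
*When $k=3$, we have $\theta\ge1$, and the bound improves to $(1-z_1)/24$.*

We first deduce the theorem from these lemmas.

*Proof of Theorem 1.1(a).* The function $m\log q-\theta\log m$ is convex and is at most $\log d$ at $m=1$ and $m=d$. So $q^m\le d\max\{1,m\}^\theta$ for $0\le m\le d$.

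Order the children of $v$ so that their subtree sizes satisfy $n_1\ge\dots\ge n_m$, and put $n_1=0$ if $m=0$. Apply Lemma 4.1 with $M=48d$ and $w_i=n_i^{-\theta}$, and call its first factor $R_v$. Since $\Psi$ is homogeneous of degree $-1$, Lemma 4.2 applies with $z_i=n_i/n_v$.

*Case 1: $k\ge4$.* Here $R_v\le(\frac23+\frac1{12}+\frac1{12})n_v^\theta$, so

$$n_v^{-\theta}D_v\le\frac56\Big(M\mathcal E_v+\sum_in_i^{-\theta}D_{u_i}\Big).$$

Each vertex is a child at most once. Summing over $v$ gives $\sum_vn_v^{-\theta}D_v\le5M\mathcal E(f)$, and hence $\sum_vD_v\le5Mn^\theta\mathcal E(f)$.

*Case 2: $k=3$.* Now $\theta\ge1$ and $\max\{1,m\}\le n_v-n_1$. Therefore

$$R_v\le n_1^\theta+\tfrac16n_v^{\theta-1}(n_v-n_1)\le n_v^\theta.$$

Induction from the leaves gives

$$D_v\le Mn_v^\theta\sum_{u\in T_v}\mathcal E_u,\tag{6}$$

and hence $\sum_vD_v\le Mn^{\theta+1}\mathcal E(f)$.

In both cases the power of $n$ is $\alpha-1+\log K/\log d$. By (5) and Claim 2.2,
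$$L\le960\,d\log k\cdot n^{\alpha-1+\log K/\log d}.$$
Now apply (2). ∎

### 4.1 Proof of Lemma 4.1

Let $\mathcal O$ denote the colours outside $T_v$, and let $c$ be the colour of the parent of $v$. Write $a=\sigma(v)$ and $x_i=\sigma(u_i)$. For $0\le j\le m$, put

$$\phi_j=\sqrt{\mu[f^2\mid\mathcal O,a,x_1,\dots,x_j]},\qquad Z_j=\mu\big[\operatorname{Var}(\phi_j\mid\mathcal O,x_1,\dots,x_j)\big].$$

Then $Z_0=D_v$. Given $\mathcal O,x_1,\dots,x_j$, the variables $a,x_{j+1},\dots,x_m$ form a star as in Section 3, with $A=[k]\setminus\{c,x_1,\dots,x_j\}$.

The second inequality in (1) has two consequences.

- Given $a$, the subtrees of the children are independent. So for $i\le j$, the expected variance of $\phi_j$ in the coordinate $x_i$ is at most $D_{u_i}$.
- Given $x_1,\dots,x_m$, the lower colours are independent of $a$. So $\mathcal E_v(\phi_m)\le\mathcal E_v(f)$.

Let $t'=\min(t,m)$. For $1\le j\le t'$, condition on $\mathcal O,x_1,\dots,x_{j-1}$ and apply Proposition 3.1 to $\phi_j$. Here $G=\phi_{j-1}$ and $|A|\ge k-j$. Averaging over the conditioning with Minkowski's inequality gives

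$$\sqrt{Z_{j-1}}\le\sqrt{\frac2{k-j}D_{u_j}}+\sqrt{\kappa Z_j}.$$

Next condition on $\mathcal O,x_1,\dots,x_{t'}$. If $k\ge4$, then $|A|\ge k-1-t\ge k/2$. If $k=3$, then $|A|\in\{1,2\}$. So Proposition 3.2 applies to $\phi_m$, with $G=\phi_{t'}$. Writing $\Psi=\Psi(w_{t+1},\dots,w_m)$, it gives

$$\sqrt{Z_{t'}}\le\sqrt{2q^m\mathcal E_v}+\Big(\Psi\sum_{i>t}w_iD_{u_i}\Big)^{1/2}.$$

Chain these bounds and use $\kappa^t\le2$:

$$\sqrt{D_v}\le\sum_{i\le t'}\sqrt{\rho_iD_{u_i}}+\sqrt{4q^m\mathcal E_v}+\Big(2\Psi\sum_{i>t}w_iD_{u_i}\Big)^{1/2}.$$

Cauchy–Schwarz now gives the lemma. ∎

### 4.2 Proof of Lemma 4.2

For $j\ge1$, let $e_j=\sum_S\prod_{i\in S}z_i^{\theta/j}$, where $S$ runs over the $j$-subsets of $\{2,\dots,m\}$. By the AM–GM inequality,

$$\Psi\le2z_{t+1}^\theta+16\sum_{j\ge1}\frac{s^{j+1}}je_j.$$

*Terms with $j\ge\theta$.* Pad $z_2,\dots,z_m$ with zeros to obtain $d$ numbers. Maclaurin's inequality and the concavity of $z^{\theta/j}$ give

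$$e_j\le\binom dj\Big(\frac1d\sum_{i\ge2}z_i^{\theta/j}\Big)^j\le\binom dj\Big(\frac{1-z_1}d\Big)^\theta.$$

Moreover,

$$\sum_{j\ge1}\binom dj\frac{s^{j+1}}j\le2\sum_{j\ge0}\binom dj\frac{s^{j+1}}{j+1}\le\frac{2q^{d+1}}{d+1}\le\frac{4d^\theta}K.$$

*Terms with $j<\theta$.* Since $z_i\le1/i$, we have $\prod_{i\in S}z_i\le1/(j+1)!$. Also $\sum_S\prod_{i\in S}z_i\le(1-z_1)^j/j!$. Using $(j+1)!\ge2^j$, we get

$$e_j\le\big((j+1)!\big)^{1-\theta/j}\frac{(1-z_1)^j}{j!}\le(j+1)2^{-\theta}(1-z_1).$$

There are fewer than $\theta$ such terms. Altogether,

$$\Psi\le2z_{t+1}^\theta+\frac{64}K(1-z_1)^\theta+32s^2\theta2^{-\theta}(1-z_1).\tag{7}$$

We claim that $k^\theta\to\infty$ as $K\to\infty$, uniformly in $k$ and $d$. If $d\le k^2$, then $k^\theta\ge\sqrt K$. If $d>k^2$, then $\log q\ge1/(k-1)\ge d^{-1/2}$, so $\theta\ge(\log K+\sqrt d)/\log d-1$. The infimum of this expression over $d\ge2$ tends to infinity with $K$, which proves the claim.

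Since $t+1\ge\max\{2,k/10\}\ge k^{1/5}$, the first term of (7) is at most $2k^{-\theta/5}$. The claim also forces $\max\{k,\theta\}\to\infty$, so $s^2\theta2^{-\theta}\to0$. Thus all three terms tend to zero uniformly.

If $k=3$, the claim says that $\theta\to\infty$. Then $z_2^\theta\le2^{1-\theta}(1-z_1)$ and $(1-z_1)^\theta\le1-z_1$. So the right side of (7), divided by $1-z_1$, also tends to zero uniformly. ∎

**Remark 4.3.** When (6) is summed, $\mathcal E_u$ appears once for $u$ and once for each of its ancestors. So for $k=3$, the extra factor $n$ can be replaced by the diameter plus one. In particular, the complete tree has exponent at most $\alpha-1+O(1/\log\Delta)$.

## 5 Matching Lower Bounds

We now prove Theorem 1.1(b). Trees in this section are not planted, and implied constants may depend on $k$ and $d$. Let $p=q^{-d}$ and $\Lambda=\max\{1,1/(8dp)\}$. For each $h\ge2$, we give a tree with $n=\Theta(d^h)$ and

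$$\tau=\Omega(\Lambda^h)\ \text{ if }k\ge4,\qquad \tau=\Omega(d^h\Lambda^h)\ \text{ if }k=3.\tag{8}$$

By (2), this gives $t_{\rm mix}=\Omega(n^{\alpha-\log8/\log d})$, and the theorem follows on taking $h$ large.

We need one estimate. If $8dp\le1$, $0\le\delta\le2(k-1)p$ and $0\le j\le d$, then

$$\Big(1-\frac{1-\delta}{k-1}\Big)^j=q^{-j}(1+s\delta)^j\le q^{-j}e^{4dp}\le2q^{-j}.\tag{9}$$

### 5.1 Four or More Colours

Take the complete $d$-ary tree of height $h$. A function of the colour of one vertex shows that $\tau\ge1$, so assume $8dp\le1$. Then $ds\ge\log16>2$, so $d\ge k-1$ and $2(k-1)p\le1/4$.

We use the frozen-root test function of [9, 19]. Call every leaf *forced*. Call another vertex forced if every colour except its own appears on a forced child. Let $f$ be the indicator that the root is forced and has colour $1$. By (9), a union bound over colours, and induction on height, every vertex is unforced with probability at most $2(k-1)p$, whatever its colour. Hence $\operatorname{Var}f=\Omega(1)$.

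A non-leaf that changes colour is unforced both before and after the move, so such moves preserve $f$. Suppose recolouring a leaf $v_0$ changes $f$. Then each of its ancestors $v_1,\dots,v_h$ changes status. For $2\le i\le h$, this requires that no sibling of $v_{i-1}$ is forced and has the same colour as $v_{i-1}$.

Given the colours on the path, these events are independent. By (9), each has probability at most $2q^{-(d-1)}\le4p$. Thus $\mathcal E(f)\le d^h(4p)^{h-1}$, which proves (8).

### 5.2 Three Colours

Take two complete $d$-ary trees of height $h$, with leaf sets $Y_1$ and $Y_2$. Join their roots by a path of $d^h$ edges.

As in the analysis of paths in [7], lift a colouring to an integer function $\omega$ with $\omega(u)-\omega(v)=\pm1$ and $\omega(u)-\omega(v)\equiv\sigma(u)-\sigma(v)\pmod3$ on each edge $uv$. This defines $\omega$ up to an additive constant. Its increments are independent uniform signs, and a move changes $\omega$ at one vertex by $\pm2$. Let

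$$f=\max_{Y_1}\omega-\max_{Y_2}\omega.$$

This is the sum of the $d^h$ increments on the path and an independent variable. Hence $\operatorname{Var}f\ge d^h$.

A move changes $f$ only if it recolours a leaf that is the unique maximizer of $\omega$ in its set $Y_i$, either before or after the move. By reversibility,

$$\mathcal E(f)\le2\sum_{v\in Y_1\cup Y_2}\Pr(v\text{ is the unique maximizer in its set})\le4.$$

This proves (8) when $\Lambda=1$, so assume $8dp\le1$.

Call a vertex *rising* if some downward path from it to a leaf has all increments $+1$. Leaves count as rising. By (9) and induction, each vertex fails to be rising with probability at most $2p$.

Suppose the leaf $v_0$, with ancestors $v_1,\dots,v_h$, is a unique maximizer. Then no sibling $u$ of $v_{i-1}$ is rising with $\omega(u)=\omega(v_i)+1$. Such a sibling would lead to another leaf of value $\omega(v_i)+i\ge\omega(v_0)$. These $h$ events are independent, and each has probability at most $4p$ by (9). So $\mathcal E(f)\le4(4dp)^h$. This proves (8) and completes the proof of Theorem 1.1. ∎

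## 6 Open Problems

Theorem 1.1 does not give the exact exponent for a fixed pair $(k,\Delta)$. For $k\ge4$, is the worst exponent over all trees exactly that of the complete tree?

It would also be useful to know for which small $k$ conditions (ii) and (iii) of Theorem 1.2 follow from (i). A pair satisfying (i) but not (iii) would show that the threshold for optimal mixing can differ from the reconstruction threshold.

## References

[1] D. Aharonov, I. Arad, Z. Landau and U. Vazirani. *The detectability lemma and quantum gap amplification.* STOC 2009.

[2] N. Berger, C. Kenyon, E. Mossel and Y. Peres. *Glauber dynamics on trees and hyperbolic graphs.* Probab. Theory Related Fields **131** (2005).

[3] X. Chen and K. Liu. *A spectral local-to-global principle for spin systems on graphs with girth at least five.* arXiv:2608.25491.

[4] J. Cohen, Y. Iwasa, Gh. Rautu, M. B. Ruskai, E. Seneta and Gh. Zbaganu. *Relative entropy under mappings by stochastic matrices.* Linear Algebra Appl. **179** (1993).

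[5] P. Diaconis and L. Saloff-Coste. *Logarithmic Sobolev inequalities for finite Markov chains.* Ann. Appl. Probab. **6** (1996).

[6] D. Dubhashi and D. Ranjan. *Balls and bins: a study in negative dependence.* Random Structures Algorithms **13** (1998).

[7] M. Dyer, L. Goldberg and M. Jerrum. *Systematic scan for sampling colorings.* Ann. Appl. Probab. **16** (2006).

[8] C. Efthymiou, T. Hayes, D. Štefankovič and E. Vigoda. *Optimal mixing via tensorization for random independent sets on arbitrary trees.* RANDOM 2023.

[9] L. Goldberg, M. Jerrum and M. Karpinski. *The mixing time of Glauber dynamics for coloring regular trees.* Random Structures Algorithms **36** (2010).

[10] D. Gosset and Y. Huang. *Correlation length versus gap in frustration-free systems.* Phys. Rev. Lett. **116** (2016).

[11] T. Hayes and A. Sinclair. *A general lower bound for mixing of single-site dynamics on graphs.* Ann. Appl. Probab. **17** (2007).

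[12] D. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS (2017).

[13] B. Lucier and M. Molloy. *The Glauber dynamics for colorings of bounded degree trees.* SIAM J. Discrete Math. **25** (2011).

[14] B. Lucier, M. Molloy and Y. Peres. *The Glauber dynamics for colourings of bounded degree trees.* RANDOM 2009.

[15] F. Martinelli, A. Sinclair and D. Weitz. *Glauber dynamics on trees: boundary conditions and mixing time.* Comm. Math. Phys. **250** (2004).

[16] A. Sly. *Reconstruction of random colourings.* Comm. Math. Phys. **288** (2009).

[17] A. Sly and Y. Zhang. *The Glauber dynamics of colorings on trees is rapidly mixing throughout the nonreconstruction regime.* Ann. Appl. Probab. **27** (2017).

[18] A. Sly and Y. Zhang. *Reconstruction of colourings without freezing.* arXiv:1610.02770.

[19] P. Tetali, J. Vera, E. Vigoda and L. Yang. *Phase transition for the mixing time of the Glauber dynamics for coloring regular trees.* Ann. Appl. Probab. **22** (2012).

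[20] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press (2018).

[21] E. Vigoda. *Improved bounds for sampling colorings.* J. Math. Phys. **41** (2000).

[22] *The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings.* arXiv:2612.51126.

## A The Threshold for Optimal Mixing

Fix $k\ge4$ and $d\ge2$. Constants in Sections A.1–A.4 may depend on both, but not on the tree.

We first interpret $\Gamma$. In a coloured rooted tree whose root has a parent, choose a bottom level and call its vertices *stuck*. Call a higher vertex stuck if each of the $k-2$ colours other than its own and its parent's appears on a stuck child.

In the complete $d$-ary tree, a vertex $i$ levels above the bottom is stuck with a probability $y_i$ that does not depend on its own colour or its parent's. By inclusion–exclusion, $y_0=1$ and $y_{i+1}=\Gamma(y_i)$. Deleting vertices can only lower this probability.

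The function $\Gamma$ is nondecreasing on $[0,1]$, so (iii) holds if and only if $y_i\to0$. A stuck vertex above the bottom needs two stuck children, so $\Gamma(y)\le\binom d2y^2$. Under (iii), the decay of $y_i$ is therefore doubly exponential.

### A.1 The Upper Bound

Assume (i)–(iii). Take a planted tree and a vertex $v$, and condition on the colours outside $T_v$. Let $c$ be the colour of the parent of $v$, and measure depth from $v$.

For $\ell\ge3$, let $U$ consist of the vertices of $T_v$ at depth at most $2\ell$, and let $B$ consist of those at depth less than $2\ell$. Following [17], divide the colourings of $U$ into *classes* that are connected by moves in $B$. Let $\Pi$ be conditional expectation given the class.

Take depth $2\ell$ as the bottom level, and let $\mathcal G$ be the event that no vertex at depth $\ell+2$ is stuck. Then $\Pr(\mathcal G^c)\le d^{\ell+2}y_{\ell-2}$. Let $\mathcal F$ be generated by the colours in $U$ at depths at least $\ell$, so that $\mathcal G\in\mathcal F$. For a colour $a\ne c$, put

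$$I_a=\mathbf 1\{\sigma(v)=a\}-\frac1{k-1},\qquad\zeta=\mathbb E[I_a\mid\mathcal F],\qquad\xi=\Pi I_a.$$

The next two lemmas are versions for arbitrary trees of the two main steps in [17].

**Lemma A.1.** *For each $R>0$ and all $\ell\ge\ell_0(R,k,d)$, we have $\Pr(|\zeta|>1/\ell)\le e^{-R\ell}$.*

**Lemma A.2.** *If $\sigma\in\mathcal G$ and $\sigma'$ agrees with $\sigma$ at depths at least $\ell$, then $\sigma$ and $\sigma'$ are in the same class.*

We show how they imply the upper bound. By Lemma A.2, the intersection of any class with $\mathcal G$ belongs to $\mathcal F$. Hence

$$|\xi|\le\Pi\big(|\zeta|+\mathbf 1_{\mathcal G^c}\big)\le\frac1\ell+\Pi\big(\mathbf 1\{|\zeta|>1/\ell\}+\mathbf 1_{\mathcal G^c}\big).$$

Apply Markov's inequality and Lemma A.1 with $R+1$. For each $R$ and all large $\ell$, we get $\Pr(|\xi|>2/\ell)\le e^{-R\ell}$. Since $|\xi|\le1$,

$$\mathbb Ee^{R\ell\xi^2/2}\le e^{2R/\ell}+e^{-R\ell/2}\le2.$$

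As $\mathbb E\xi=0$, the standard equivalence of sub-Gaussian bounds [20, Proposition 2.5.2] gives $\log\mathbb Ee^{\lambda\xi}\le C_0\lambda^2/(R\ell)$ for all real $\lambda$, with $C_0$ absolute.

Let $\Phi=\mu_{T_v\setminus U}f^2$, and normalize for now so that $\mathbb E\Phi=1$. Optimizing the entropy inequality $\lambda\mathbb E[\Phi\xi]\le\operatorname{Ent}\Phi+\log\mathbb Ee^{\lambda\xi}$ over $\lambda$ gives

$$\mathbb E[\Phi\xi]^2\le\frac{4C_0}{R\ell}\operatorname{Ent}\Phi.$$

Next let $\sigma'$ be uniform in the class of $\sigma$. Each class is connected, and for given $\ell$ there are finitely many possibilities for $(U,c)$. So, by Cauchy–Schwarz and the Poincaré inequality on each class,

$$\big(\mathbb E|\Phi-\Pi\Phi|\big)^2\le4\,\mathbb E\Big(\sqrt{\Phi(\sigma)}-\sqrt{\Phi(\sigma')}\Big)^2\le C_\ell\sum_{u\in B}\mathcal E_u(\sqrt\Phi),$$

with the forms $\mathcal E_u$ taken under the conditioning. Finally,

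$$\operatorname{Ent}\mathbb E[\Phi\mid\sigma(v)]\le\operatorname{Var}\mathbb E[\Phi\mid\sigma(v)]=(k-1)\sum_{a\ne c}\mathbb E[\Phi I_a]^2,$$

and $|\mathbb E[\Phi I_a]|\le\mathbb E|\Phi-\Pi\Phi|+|\mathbb E[\Phi\xi]|$.

Take $R=48C_0k^2$ and fix a large enough $\ell$. The resulting inequality is homogeneous in $\Phi$, so we can drop the normalization and average over the colours outside $T_v$. With Claim 2.1, this gives

$$H_v(f^2)\le2k^2C_\ell\sum_{u\in B}\mathcal E_u(\sqrt\Phi)+\frac1{6\ell}\sum_{u\in T_v}H_u(\Phi).$$

No vertex of $B$ is adjacent to $T_v\setminus U$, so (1) gives $\mathcal E_u(\sqrt\Phi)\le\mathcal E_u(f)$ for $u\in B$. For $u\in T_v\setminus U$ we have $H_u(\Phi)=0$. For $u\in U$, the set $W=T_v\setminus(U\cup T_u)$ is not adjacent to $T_u$, and $\mu_{T_u\setminus u}\Phi=\mu_W\mu_{T_u\setminus u}f^2$. So (1) gives $H_u(\Phi)\le H_u(f^2)$.

Each vertex lies in $U$ for at most $2\ell+1\le3\ell$ choices of $v$. Summing over $v$, we obtain

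$$\sum_vH_v(f^2)\le6\ell k^2C_\ell\,\mathcal E(f)+\frac12\sum_vH_v(f^2).$$

Claim 2.2 and (2) now give $t_{\rm mix}=O(n\log n)$. ∎

### A.2 Proof of Lemma A.1

We first recall the standard expansion showing that (i) and (ii) make $\chi_\ell$ decay exponentially. Let $X^1,\dots,X^d$ be independent copies of $X_\ell$. Put $\epsilon_i(b)=(1-X^i(b))/(k-1)$. Let $Z$ and $Q$ be the mean and variance of $\prod_i(1+\epsilon_i(b))$ over a uniform $b\in[k]$.

The joint law of the leaf colours in the $d$ subtrees has density $Z$ with respect to the product law. Bayes' rule therefore gives $\chi_{\ell+1}=\mathbb E[Q/Z]$, where $0/0=0$. Since $Q\le kZ^2$ and $Z\le2^d$,

$$Q/Z\le Q-Q(Z-1)+k2^d(Z-1)^2.$$

Because $\sum_b\epsilon_i(b)=0$, the right side equals $\frac1k\sum_{i,b}\epsilon_i(b)^2$ plus monomials that involve at least two indices $i$. The $\epsilon_i$ are independent, centred and bounded, so each such monomial has expectation $O(\chi_\ell^2)$. Thus

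$$\chi_{\ell+1}\le\frac d{(k-1)^2}\chi_\ell+O(\chi_\ell^2).$$

By (i) and (ii), there is $\gamma>0$ with $\chi_\ell\le e^{-\gamma\ell}$ for large $\ell$.

Now return to $T_v$, and let $j=\lceil\sqrt\ell\rceil$. For $u$ at depth $j$, let $X_u(b)$ be the likelihood of the observed depth-$\ell$ colours in $T_u$ given $\sigma(u)=b$, normalized to have average $1$ over $b\in[k]$.

The tree $T_u$ embeds in the complete $d$-ary tree. By Jensen's inequality, $\mathbb E(X_u(b)-1)^2\le\chi_{\ell-j}$ when $\sigma(u)$ is uniform on $[k]$. Fixing $\sigma(u)$ costs at most a factor $k$.

Call $u$ *bad* if $\max_b|X_u(b)-1|>e^{-\gamma\ell/4}$. Given the colours at depth $j$, the vertices are bad independently. For large $\ell$, each is bad with probability at most $k^2\chi_{\ell-j}e^{\gamma\ell/2}\le e^{-\gamma\ell/4}$. Let $N=\lceil4R/\gamma\rceil$. For large $\ell$, the probability of more than $N$ bad vertices is at most

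$$(d^je^{-\gamma\ell/4})^{N+1}\le e^{-R\ell}.$$

Fix observations with at most $N$ bad vertices. Their likelihood given $\sigma(v)=b$ is proportional to $\mathbb E[\prod_uX_u(\sigma(u))\mid\sigma(v)=b]$, with the functions $X_u$ held fixed. The vertices that are not bad contribute a factor $1+O(d^je^{-\gamma\ell/4})=1+o(1/\ell)$.

If there are bad vertices, consider the union of the paths from $v$ to them. Its width is nondecreasing in the depth and is at most $N$. So it consists of disjoint paths over some stretch of length $g\ge j/N-1$. Along a path of length $g$, every transition probability is $\frac1k(1+O(2^{-g}))$. Hence the joint law of the colours at the lower ends of these paths is pointwise within a factor $1+o(1/\ell)$ of uniform, whatever $b$ is.

By the Markov property, the likelihoods for different $b$ agree to within a factor $1+o(1/\ell)$. Therefore $|\zeta|\le1/\ell$ for large $\ell$. ∎

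### A.3 Proof of Lemma A.2

A vertex that is not stuck can be given some new colour by moves in its own subtree within $B$. To see this, choose a colour other than its own and its parent's that appears on no stuck child. Recolour the children of that colour by induction, and then recolour the vertex.

Let $w$ have depth $\ell+1$, and let $e\ne\sigma(w)$. Since $\sigma\in\mathcal G$, we can clear $e$ from the children of $w$ and then recolour $w$ to $e$. Call this sequence of moves $\pi(w,e)$. Both it and its reversal are legal whenever the parent of $w$ has a colour outside $\{\sigma(w),e\}$.

Ignore for a moment all vertices deeper than $\ell$. The dynamics on a tree with one fixed boundary vertex is irreducible for $k\ge3$ [14, Claim 2.1]. So some sequence of moves takes $\sigma$ to $\sigma'$ on the remaining tree. We insert moves below depth $\ell$ to make this sequence legal in $U$.

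Let $u$ have depth $\ell$, and let its successive colours be $a_0,a_1,\dots,a_N=a_0$. For $0<i<N$, choose $e_i\notin\{a_{i-1},a_i,a_{i+1}\}$, which is possible because $k\ge4$. Replace the move $a_i\to a_{i+1}$ by these steps:

1. Run $\pi(w,e_{i+1})$ for each child $w$ of $u$ with $\sigma(w)=a_{i+1}$.
2. Recolour $u$ to $a_{i+1}$.
3. Reverse $\pi(w,e_i)$ for each child $w$ of $u$ with $\sigma(w)=a_i$.

No child has original colour $a_0=a_N$, so $e_0$ and $e_N$ are never needed. The choice of the $e_i$ makes every step legal. At the end, each inserted sequence has been undone, and we have reached $\sigma'$. ∎

### A.4 The Converse

Trees are now unplanted. The next lemma is the Gosset–Huang bound [10], based on the detectability lemma [1], in our setting.

**Lemma A.3.** *Let $f$ and $g$ be nonconstant. Suppose $f$ depends only on $\sigma(r)$, and $g$ is unchanged by every move within distance $2j$ of $r$. Then*
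$$|\operatorname{Corr}(f,g)|\le2\big(1+(\Delta\tau)^{-1/2}\big)^{-j}.$$

*Proof.* Let $P_0$ and $P_1$ be the products of the projections $\mu_u$ over vertices at even and odd distance from $r$, respectively. Let $F=P_0F$ have mean zero. For a set $S$ of odd vertices, put $F_S=\prod_{u\in S}(1-\mu_u)\prod_{u\text{ odd},\,u\notin S}\mu_uF$. These functions are orthogonal and sum to $F$.

For even $v$, write $P_1=P'P''$, where $P'$ is the product over the neighbours of $v$. Then $\mu_v$ commutes with $P''$ and fixes $P''F$. Hence

$$\|(1-\mu_v)P_1F\|^2=\|(1-\mu_v)(1-P')P''F\|^2\le\sum_{\emptyset\ne S\subseteq N(v)}\|F_S\|^2.$$

For odd $v$, the left side vanishes. Each nonempty $S$ lies in at most $\Delta$ neighbourhoods, so

$$\|P_1F\|^2\le\tau\mathcal E(P_1F)\le\Delta\tau\big(\|F\|^2-\|P_1F\|^2\big).$$

Put $\eta=1/(\Delta\tau)$. We have shown that the self-adjoint operator $P_0P_1$, acting on mean-zero functions in the range of $P_0$, has spectrum in $[0,1/(1+\eta)]$.

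Centre $f$ and $g$. For $i\le j$, the function $(P_0P_1)^iP_0f$ is obtained from $f$ by projections at vertices within distance $2i$ of $r$. These projections fix $g$. So $\langle g,f\rangle=\langle g,\mathsf p(P_0P_1)P_0f\rangle$ for every polynomial $\mathsf p$ of degree at most $j$ with $\mathsf p(1)=1$.

Take $\mathsf p(x)=\mathsf T_j((1+\eta)x)/\mathsf T_j(1+\eta)$, where $\mathsf T_j$ is the Chebyshev polynomial. The lemma follows because $|\mathsf T_j|\le1$ on $[0,1]$ and $\mathsf T_j(1+\eta)\ge\frac12(1+\sqrt\eta)^j$. ∎

Join the roots $r,r'$ of two complete $d$-ary trees of height $h=2j+1$ by an edge. Let $f_u=\mathbf 1\{\sigma(u)=1\}-1/k$. In each case below, we find a function $g$ that is unchanged by moves at non-leaves and has $|\operatorname{Corr}(f_r,g)|=\Omega(h^{-1/2})$. Lemma A.3 then gives $\tau=\Omega(h^2/\log^2h)$, and (2) completes the proof of Theorem 1.2.

*Case 1: (i) fails.* Let $g$ be the conditional expectation of $f_r$ given the leaves below $r$. The squared correlation is $\chi_h/(k-1)$. It is bounded away from zero, since $\chi_h$ is nonincreasing and does not tend to zero.

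*Case 2: (ii) fails.* Let $g$ be the sum of $f_u$ over the leaves below $r$. The correlation of $f_u$ and $f_w$ is $(1-k)^{-\operatorname{dist}(u,w)}$. With $\nu=d/(k-1)^2\ge1$, we get

$$\operatorname{Corr}(f_r,g)^2\ge\frac{\nu^h}{\sum_{i=0}^h\nu^i}\ge\frac1{h+1}.$$

*Case 3: (iii) fails.* Regard each of $r,r'$ as the parent of the other, and take the leaves as the bottom level. Let $\mathcal A$ be the event that both roots are stuck. On $\mathcal A$, consider the connected component of stuck vertices containing them. Each non-leaf in it sees all $k-1$ other colours on its neighbours in the component, so it cannot move. The colours on this component alone certify $\mathcal A$. Hence moves at non-leaves preserve $\mathcal A$ and, by reversibility, its complement.

By symmetry of the colours, $\mathcal A$ is independent of $\sigma(r)$. So $g=f_r\mathbf 1_{\mathcal A}$ has correlation $\sqrt{\Pr(\mathcal A)}=y_h$ with $f_r$, and this is bounded away from zero. ∎

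### A.5 Proof of Corollary 1.3

Fix any $\beta<1$, put $\lambda=\log k+\log\log k+\beta$, and suppose $d\le k\lambda$. We show that (ii) and (iii) hold for large $k$. Condition (ii) is immediate.

For $0<y\le d^{-2}$, we have $\Gamma(y)\le\binom d2y^2<y$. In general, $\Gamma(y)$ is the probability that $k-2$ given bins are all occupied by $d$ independent balls, each landing in each of these bins with probability $y/(k-1)$. Occupancy numbers are negatively associated [6]. So, uniformly in $z=1-y\in[0,1]$,

$$\Gamma(y)\le\Big(1-\Big(1-\frac y{k-1}\Big)^d\Big)^{k-2}\le\exp\Big(-(1-o(1))\frac{e^{\lambda z-\beta}}\lambda\Big).$$

Since $e^{\lambda z}\ge e\lambda z$ and $e^{1-\beta}>1$, there is $z_0=z_0(\beta)>0$ such that the right side is less than $1-z$ for $0\le z\le z_0$. For $z\ge z_0$, it is at most $\exp(-k^{z_0/2})<d^{-2}$. This proves (iii).

Sly [16] proved (i) for $d\le k(\log k+\log\log k+\beta)$ when $\beta<1-\log2$ and $k$ is large. The corollary now follows from Theorem 1.2. ∎

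Finally, [18, Theorem 1.1] gives a constant $\beta^*<1$ such that, for large $k$, condition (i) fails whenever $d\ge k(\log k+\log\log k+\beta^*)$. Together with the calculation above, that result shows that for large $k$, non-reconstruction alone is necessary and sufficient for $O(n\log n)$ mixing on all trees of maximum degree at most $\Delta$. Nothing else in this paper depends on [18].

## B Deferred Proofs

*Proof of (2).* The spectral gap of the chain is $1/(n\tau)$, so the lower bound is [12, Theorem 12.5]. The transition operator is $P=\frac1n\sum_v(p_v\mu_v+1-p_v)$. By convexity of $x\log x$ and the inequality $\operatorname{Var}\sqrt F\le\operatorname{Ent}F$,

$$\operatorname{Ent}(PF)\le\operatorname{Ent}F-\frac1n\sum_v\mu[p_v\operatorname{Ent}_vF]\le\operatorname{Ent}F-\frac{\mathcal E(\sqrt F)}n\le\Big(1-\frac1{nL}\Big)\operatorname{Ent}F.$$

The initial relative entropy is at most $n\log k$. Pinsker's inequality gives the upper bound. ∎

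*Proof of Claim 2.1.* The chain rule gives $\mu[\operatorname{Ent}_{T_v}F]=H_v(F)+\mu[\operatorname{Ent}_{T_v\setminus v}F]$. The measure $\mu_{T_v\setminus v}$ is a product over the subtrees of the children $u$ of $v$. By tensorization of entropy, the last term is at most $\sum_u\mu[\operatorname{Ent}_{T_u}F]$. Now use induction. ∎

*Proof of Claim 2.2.* Let $F=f^2$ depend only on the colours in $T$. Planting preserves the law of these colours and can only decrease $\mathcal E(f)$.

A Markov kernel contracts relative entropy by a factor at most the largest total variation distance between two of its rows [4]. For the kernel from $\sigma(r)$ to $\sigma(o)$, this distance is $1/(k-1)\le1/2$. Hence

$$\operatorname{Ent}F=\operatorname{Ent}\mu[F\mid\sigma(o)]+\mu[\operatorname{Ent}_TF]\le\tfrac12\operatorname{Ent}F+\sum_{v\in T}H_v(F),$$

where we used Claim 2.1. Thus $\operatorname{Ent}f^2\le2L'\mathcal E(f)$. ∎
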